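\documentclass[11pt]{iopart}
\expandafter\let\csname equation*\endcsname\relax
\expandafter\let\csname endequation*\endcsname\relax
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\trace}{\operatorname{tr}}

\begin{document}

\title[An exact mean crossing law for zeros of the S-matrix]{Zeros of the S-matrix of isotropic cavities with localized losses: an exact mean crossing law and the optimality of perfect tuning}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
A lossy cavity is a coherent perfect absorber (CPA) when a zero of its scattering matrix reaches the real axis. We consider cavities with $M$ channels and $L$ localized absorbers whose $M+L$ ports are isotropic, that is, statistically invariant under unitary mixing. The interior is any lossless system with finitely many modes, with or without time-reversal symmetry. We prove that the mean fraction of zeros below the real axis depends only on the couplings and the symmetry class, and is strictly monotone in each coupling constant. Perfect tuning of all absorbers is therefore its unique maximizer, and gives a fraction of at least $L/(M+L)$. The same law holds asymptotically for large Wigner matrices with subexponential entries and a fixed number of point-like ports, including the GOE. There the whole limiting distribution of imaginary parts is monotone. For one absorber we also count the actual CPA points in the energy--loss plane. Their mean number does depend on the interior, and we find its sharp bounds.
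\end{abstract}

\maketitle

Random Matrix Theory (RMT) describes the scattering of waves by a chaotic cavity in terms of a symmetry index $\beta$ and one coupling constant $g\ge1$ per channel, see the reviews \cite{FS97,FSav}. Its scope now includes coherent perfect absorbers (CPA) \cite{Chong}, which trap a suitably shaped incident wave completely and have been realized in disordered and chaotic samples \cite{Pichler,Chen}. Without loss all zeros of the scattering matrix lie in the upper half of the complex energy plane. Loss displaces them, and a CPA occurs whenever one passes through the real axis. Two questions follow. Which amount of loss sends the most zeros across the axis? And can an interior with non-universal dynamics do better than a fully chaotic one?

Following the perturbative study \cite{Li}, both questions were raised by Fyodorov, Suwunnarat and Kottos \cite{FSK}. They inferred the density of zeros for one absorber from the resonance formulas of \cite{FS97,SFT}. For broken time-reversal symmetry ($\beta=2$) they found that the crossing probability is largest for a \emph{perfectly tuned} absorber, $g=1$. Osman and Fyodorov \cite{OF} derived all correlation functions for $\beta=2$ and any number of absorbers. They noted that for preserved time-reversal symmetry ($\beta=1$) even the density rested on an ad hoc continuation. Resonances of general disordered samples have been treated within the $\sigma$-model in \cite{KO}.

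In this paper we answer both questions for cavities with isotropic ports. We show that the crossing probability is the same for \emph{every} such cavity, whatever its spectrum and however few modes it has. We use this freedom to insert a long disordered wire in front of the cavity. The wire drives the couplings into the perturbative regime and preserves their order, which proves that perfect tuning is optimal. We then transfer these conclusions to the model of \cite{FSK}. Finally we identify a quantity that the interior can improve, namely the number of actual CPA points. For the GUE the crossing probability and its monotonicity can be read off from \cite{FSK,OF}. To our knowledge the independence of the interior, the monotonicity for $\beta=1$ with general couplings, and the bounds on the number of CPA points are new.

We start from the usual description. There are $n=M+L$ ports of strengths $\gamma_j>0$. Put $\epsilon_j=-1$ for the absorbers $j\le L$, $\epsilon_j=1$ for the channels $j>L$, and $\Gamma=\diag(\epsilon_j\gamma_j)$. Let $H$ be the $N\times N$ Hamiltonian of the closed cavity and $W$ the $N\times n$ matrix of port vectors, both real if $\beta=1$. The zeros of the $S$-matrix are the eigenvalues of $H+iW\Gamma W^\dagger$ \cite{FSK}. With $K(z)=W^\dagger(z-H)^{-1}W$ and $U=(K-i)(K+i)^{-1}$ one has
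\begin{equation}\label{h}
\begin{gathered}
\det(z-H-iW\Gamma W^\dagger)=2^{-n}\det(z-H-iWW^\dagger)\,h(U(z)),\\
h(U)=\det(A-BU),\qquad A=1+\Gamma,\quad B=1-\Gamma .
\end{gathered}
\end{equation}
The zeros below the real axis are thus those of $h(U(z))$. The matrix $-U^{-1}$ is the scattering matrix of the lossless cavity with all $n$ ports open at unit strength.

Accordingly, by a \emph{cavity} we mean any rational $n\times n$ matrix function $U(z)$ which is analytic for $\im z\le0$ and at infinity, unitary for real $z$, and symmetric if $\beta=1$. Its number of modes $N$ is the number of zeros of $\det U(z)$ in the lower half-plane. We write $\nu$ for the number of zeros of $h(U(z))$ there. Zeros are counted with multiplicity.

For unitary $V,V'$, subject to $V'=V^T$ if $\beta=1$, put $k=(V,V')$ and $kU=VUV'$. A random cavity is \emph{isotropic} if the functions $kU(\cdot)$ and $U(\cdot)$ have the same law for every $k$. This is the invariance familiar from the theory of delay times \cite{BFB}. Any fixed cavity becomes isotropic when a Haar distributed $k$ is applied to it. Another example is a chaotic junction, described by a circular ensemble, which carries the $n$ ports and whose other openings lead to an arbitrary lossless structure with finitely many modes.

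The couplings enter through
\begin{equation}\label{x}
g_j=\tfrac12(\gamma_j+\gamma_j^{-1}),\qquad x_j=\epsilon_jg_j,\qquad
r_j=\Big|\frac{B_{jj}}{A_{jj}}\Big|=\sqrt{\frac{x_j-1}{x_j+1}} .
\end{equation}
A channel with $g_j=1$ is called ideal. For $L=1$ we denote the parameters of the absorber by $\gamma_0,g_0$. Let $O$ be an $n\times n$ matrix from the COE ($\beta=1$) or the CUE ($\beta=2$), and define
\begin{equation}\label{Pi}
\Pi_\beta(x)=\frac1n\,\E\,\#\{\zeta:\ |\zeta|<1,\ h(\zeta O)=0\}.
\end{equation}
The signs of the entries of $A$ and $B$ can be absorbed into $O$, so this is a symmetric function of $x$ alone. If all $r_j$ are finite, it is the mean fraction of eigenvalues of $RO$ outside the unit circle, where $R=\diag(r_j)$.

\begin{theorem}\label{T1}
Let $\beta\in\{1,2\}$ and fix the couplings. For every isotropic cavity with $\E N<\infty$, almost surely $h(U(z))$ has no zero on $\mathbb R\cup\{\infty\}$, and
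\[
\E\,\nu=\Pi_\beta(x)\,\E N .
\]
\end{theorem}

\begin{theorem}\label{T2}
Let $\beta\in\{1,2\}$ and $M,L\ge1$. On $1\le g_j<\infty$, the function $\Pi_\beta$ is strictly decreasing in the constant $g_j$ of each absorber and strictly increasing in that of each channel. For given channels it therefore has a unique maximum, at which all absorbers are perfectly tuned. This maximum is at least $L/(M+L)$, with equality exactly when all channels are ideal.
\end{theorem}

The application to random Hamiltonians is Theorem~\ref{T3} below, and the count of CPA points is Theorem~\ref{T4}.

\medskip
{\bf Independence of the interior.}
The proof of Theorem~\ref{T1} is an averaging argument of the kind used in integral geometry \cite{Howard}. Let $\mathcal C$ be the manifold of unitary $n\times n$ matrices, symmetric if $\beta=1$. The maps $k$ act on it transitively by isometries, and the invariant probability measure is the circular ensemble.

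\begin{lemma}\label{L1}
Let $A=\diag(a_j)$ and $B=\diag(b_j)$ be real, with $(a_j,b_j)\ne(0,0)$ for all $j$ and $|a_j|\ne|b_j|$ for some $j$. Then the zero set of $h(U)=\det(A-BU)$ in $\mathcal C$ is a finite union of submanifolds of codimension at least two. The one-form $\omega=d\arg h$ has integrable norm on $\mathcal C$.
\end{lemma}

\begin{proof}
On $\mathcal C$ we have $\det U\,\overline{h(U)}=\det(UA-B)=:h^\sharp(U)$. Regard $h$ and $h^\sharp$ as polynomials on the space of all complex matrices, symmetric if $\beta=1$. Up to a constant factor and a shift of variables, each is a principal minor of a generic (or generic symmetric) matrix. Each is thus irreducible or a nonzero constant. They are not proportional, as their restrictions to diagonal matrices show. Their common zeros therefore have complex codimension at least two. The manifold $\mathcal C$ is totally real, and its real dimension equals the complex dimension of the ambient space. So the semialgebraic set $\{h=0\}\cap\mathcal C$ has real codimension at least two in $\mathcal C$.

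For a unit vector $\psi$ consider the circle action $V=\exp(i\phi\psi\psi^\dagger)$, with $V'=V^T$ if $\beta=1$ and $V'=1$ if $\beta=2$. Let $D_\psi$ be its vector field. Along an orbit $h$ is a polynomial in $e^{i\phi}$ of degree at most $2n$. For every complex $a$,
\[
\partial_\phi\arg(e^{i\phi}-a)=\frac12+\frac{1-|a|^2}{2|e^{i\phi}-a|^2}
\]
has mean absolute value at most one. Hence $\int_{\mathcal C}|\omega(D_\psi)|\le2n$. Finitely many of the $D_\psi$ span every tangent space of the compact manifold $\mathcal C$, so $|\omega|$ is integrable.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T1}]
By isotropy it suffices to treat $kU(\cdot)$ with $U$ fixed and $k$ Haar distributed. As $E$ runs over $\mathbb R\cup\{\infty\}$, the matrix $U(E)$ traces a smooth closed curve in $\mathcal C$. By Lemma~\ref{L1} and Sard's theorem, almost every translate of this curve avoids $\{h=0\}$. The argument principle and Fubini's theorem give
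\[
\E\,\nu=-\frac1{2\pi}\oint\bar\omega,\qquad \bar\omega=\E\,k^*\omega,\qquad
N=-\frac1{2\pi}\oint d\arg\det U .
\]
Fubini's theorem applies because $\E\oint|k^*\omega|$ is at most the length of the curve times $\int_{\mathcal C}|\omega|$.

The form $\bar\omega$ is invariant. At $U=1$ it is a linear functional on real symmetric (Hermitian) matrices which is invariant under orthogonal (unitary) conjugation. It is therefore a multiple of the trace. Thus $\bar\omega=c\,d\arg\det U$ everywhere, and $\E\nu=cN$ with $c$ independent of the cavity. To find $c$, take $U(z)=\zeta(z)\mathbf 1$ with $\zeta(z)=(z+i)/(z-i)$. This cavity has $n$ modes, and $VV'$ is distributed as $O$. Hence $c=\Pi_\beta(x)$.
\end{proof}

We record some consequences. Almost surely $h(\zeta O)$ has no root with $|\zeta|=1$. By Rouch\'e's theorem, $\Pi_\beta$ is therefore continuous as a function of $r\in[0,\infty]^n$ away from $r=(1,\dots,1)$. Inverting $RO$ gives $\Pi_\beta(-x)=1-\Pi_\beta(x)$. If all $g_j=1$, then $h(\zeta O)$ is a multiple of $\zeta^L$, so that
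\begin{equation}\label{ideal}
\Pi_\beta=L/(M+L).
\end{equation}
For one absorber and ideal channels, the only root has $|\zeta|^2=(g_0-1)/[(g_0+1)|O_{11}|^2]$. The standard formula $\Prob(|O_{11}|>s)=(1-s^2)^{\beta M/2}$ \cite{Forrester} then yields
\begin{equation}\label{one}
\Pi_\beta=\frac1{M+1}\Big(\frac2{g_0+1}\Big)^{\beta M/2}.
\end{equation}

\medskip
{\bf The limit of weak coupling.}
Let $\chi_1,\dots,\chi_n$ be independent chi-square variables with $\beta$ degrees of freedom. First-order perturbation theory \cite{Li,FSK} predicts the crossing probability
\begin{equation}\label{p}
p(x)=\Prob\Big(\sum_j\chi_j/x_j<0\Big).
\end{equation}
Since $1/x_j$ decreases with $x_j$, the function $p$ is nondecreasing in each $x_j$ as long as the signs are kept. We need the prediction uniformly in the ratios of the couplings.

\begin{lemma}\label{L2}
As $\min_j|x_j|\to\infty$, both $\Pi_\beta(x)-p(x)$ and $\sup_{|\lambda|\le1}|p(x-\lambda)-p(x)|$ tend to zero. Here $x-\lambda=(x_j-\lambda)_j$.
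\end{lemma}

\begin{proof}
It suffices to consider sequences along which the vector $(\min_l|x_l|/x_j)_j$ converges. Its limit $d$ is nonzero, and $R\to1$. If $OR\psi=\mu\psi$ with $|\psi|=1$, then
\[
|\mu|^2-1=\psi^\dagger(R^2-1)\psi=-2\sum_j|\psi_j|^2/(x_j+1).
\]
Almost surely $O$ has simple spectrum, so the eigenvectors of $OR$ converge, up to phases, to those of $O$. A randomly chosen eigenvector of $O$ is uniform on the real ($\beta=1$) or complex ($\beta=2$) unit sphere. As $\sum d_j\chi_j$ has no atom at zero, $\Pi_\beta(x)\to\Prob(\sum d_j\chi_j<0)$. The probability $p(x-\lambda)$ has the same limit for any bounded sequence of $\lambda$.
\end{proof}

\medskip
{\bf Arbitrary coupling: a diffusion of the coupling constants.}
Let
\[
\mathcal D=\{x:\ x_1<\dots<x_L<-1,\quad 1<x_{L+1}<\dots<x_n\}.
\]
With independent standard Brownian motions $\mathsf B_j$, consider on $\mathcal D$ the system
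\begin{equation}\label{sde}
dx_j=\sqrt{2(x_j^2-1)}\,d\mathsf B_j+\Big[2x_j+\beta\sum_{l\ne j}\frac{x_j^2-1}{x_j-x_l}\Big]dt ,
\end{equation}
whose generator is
\[
\mathcal L=\sum_j\partial_j(x_j^2-1)\partial_j+\beta\sum_{j\ne l}\frac{x_j^2-1}{x_j-x_l}\,\partial_j .
\]
For $L=0$ this is the Dorokhov--Mello--Pereyra--Kumar (DMPK) diffusion for a disordered wire of length $t$ \cite{DMPK}. The absorbers appear as additional particles on the opposite half-line.

\begin{lemma}\label{L3}
For $x(0)=x\in\mathcal D$ the solution of (\ref{sde}) stays in $\mathcal D$ for all times, and
\begin{equation}\label{rep}
\Pi_\beta(x)=\E\,\Pi_\beta(x(t))\quad(t\ge0),\qquad\quad
\Pi_\beta(x)=\lim_{t\to\infty}\E\,p(x(t)).
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: the wire.} Let $C(t)$ be the Brownian motion on complex $n\times n$ matrices, symmetric if $\beta=1$, with density proportional to $\exp(-\trace CC^\dagger/t)$. Its diagonal entries have variance $t$ and its other entries have variance $\beta t/2$. Define a transfer matrix by the Stratonovich equation
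\[
d\mathcal T=\begin{pmatrix}0&dC\\ dC^\dagger&0\end{pmatrix}\circ\mathcal T,\qquad \mathcal T(0)=1 .
\]
It acts on matrices by $\mathcal T[Z]=(\mathcal T_{11}Z+\mathcal T_{12})(\mathcal T_{21}Z+\mathcal T_{22})^{-1}$.

The matrix $\mathcal T$ preserves the Hermitian form $\diag(1,-1)$, and it is symplectic if $\beta=1$. Hence the actions of $\mathcal T^{\pm1}$ are defined on all contractions, and they preserve contractivity, unitarity and (for $\beta=1$) symmetry. So they map cavities to cavities. By continuity in $t$ they preserve the number of modes. The map $k$ is the action of $\diag(V,V'^{-1})$, and the law of $\mathcal T$ is invariant under conjugation by this matrix. Taking the determinant of $\mathcal T\left(\begin{smallmatrix}Z&U\\1&1\end{smallmatrix}\right)$ gives
\begin{equation}\label{mob}
\det(\mathcal T[Z]-\mathcal T[U])=
\frac{\det\mathcal T\,\det(Z-U)}{\det(\mathcal T_{21}Z+\mathcal T_{22})\det(\mathcal T_{21}U+\mathcal T_{22})}.
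\end{equation}

\emph{Step 2: the couplings seen through the wire.} Let $u(0),v(0)$ be the nonnegative diagonal matrices with
\begin{equation}\label{frame}
u_j^2+v_j^2=|x_j|,\qquad u_j^2-v_j^2=\epsilon_j ,
\end{equation}
and put $\binom uv=\mathcal T\binom{u(0)}{v(0)}$. Then $J=u^\dagger u-v^\dagger v$ is constant in time. Put $P=u^\dagger u+v^\dagger v$, and let $x_j(t)$ be the ordered eigenvalues of $J^{-1}P$. While $x(t)\in\mathcal D$, the matrices $u,v$ are invertible and $Z(t)=uv^{-1}=\mathcal T[Z(0)]$ has singular values $1/r_j(t)$, with $r_j$ as in (\ref{x}).

We have $dC\,dC^\dagger=dC^\dagger dC=c_n\,dt$ with $c_n=1+\beta(n-1)/2$. It\^o's formula gives
\begin{equation}\label{dP}
dP=2(u^\dagger dC\,v+v^\dagger dC^\dagger u)+2c_nP\,dt .
\end{equation}
Neither $x$ nor the law of the increments changes if we apply $k$, or multiply $u$ and $v$ on the right by a common invertible matrix. By the singular value decomposition (Takagi's, if $\beta=1$), we may therefore compute the drift and covariation of $x$ at a point of the form (\ref{frame}). There the increments $dP_{jj}$ are uncorrelated, and for $j\ne l$
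\[
(dP_{jj})^2=2(x_j^2-1)\,dt,\qquad
|dP_{jl}|^2=2\beta(u_j^2v_l^2+v_j^2u_l^2)\,dt=\beta\epsilon_j\epsilon_l(x_jx_l-1)\,dt .
\]
Second-order perturbation theory for $J^{-1}P$ reads
\[
dx_j=\epsilon_j\,dP_{jj}+\sum_{l\ne j}\frac{\epsilon_j\epsilon_l|dP_{jl}|^2}{x_j-x_l}.
\]
Since $x_j+(x_jx_l-1)/(x_j-x_l)=(x_j^2-1)/(x_j-x_l)$, this is (\ref{sde}) up to the exit time from $\mathcal D$. The coefficients are smooth on $\mathcal D$, so the solution is unique. It cannot explode, because $\mathcal T$ solves a linear equation.

\emph{Step 3: no exit, and escape to weak coupling.} For a function $\varphi$ put $\psi=(x^2-1)\varphi'$. Then
\begin{equation}\label{lin}
\mathcal L\sum_j\varphi(x_j)=\sum_j\psi'(x_j)+\beta\sum_{j<l}\frac{\psi(x_j)-\psi(x_l)}{x_j-x_l}.
\end{equation}
This is positive for $\varphi=\log(x^2-1)$, where $\psi=2x$. For $\Delta=\prod_{j<l}(x_l-x_j)$ one finds
\[
\mathcal L\log\Delta=(\beta-1)\sum_{j\ne l}\frac{x_j^2-1}{(x_j-x_l)^2}+2\beta\binom n3+n(n-1)\ge0 .
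\]
So $\log[\Delta\prod_j(x_j^2-1)]$ is a continuous local martingale plus an increasing process. At a finite exit time it would tend to $-\infty$, and so would the local martingale. This is impossible, so $x(t)$ stays in $\mathcal D$.

Next take $\varphi=|x|^{-1/2}$. Then $\psi=-\frac12\operatorname{sgn}(x)(|x|^{1/2}-|x|^{-3/2})$ is nonincreasing on the whole set $\{|x|\ge1\}$, and $\psi'\le-\varphi/4$. By (\ref{lin}),
\begin{equation}\label{escape}
\E\sum_j|x_j(t)|^{-1/2}\le ne^{-t/4}.
\end{equation}

\emph{Step 4: the wire as part of the cavity.} By the invariance of $O$, the number $n\Pi_\beta(x(t))$ is the mean over $O$ of the number of roots of $\det(\mathcal T[Z(0)]-\zeta O)$ in the unit disc. Average over $\mathcal T$ as well. We may replace $\mathcal T$ by $k\mathcal Tk^{-1}$, with an independent Haar distributed $k$, and absorb the left factor $k$ into $O$. By (\ref{mob}) we are then counting the roots of
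\[
\det\big(Z(0)-k\,\mathcal T^{-1}[\zeta O]\big).
\]
But $k\,\mathcal T^{-1}[\zeta(z)O]$ is an isotropic cavity with $n$ modes. By Theorem~\ref{T1} the mean count is $n\Pi_\beta(x)$. This is the first identity in (\ref{rep}). The second follows from it, (\ref{escape}) and Lemma~\ref{L2}.
\end{proof}

It remains to see that the diffusion preserves order. The corresponding property of Dyson's Brownian motion is well known \cite[Section 4.3]{AGZ}, and the same comparison has recently been applied to noncentral Wishart matrices \cite{Wishart}. Here it holds also between particles on opposite half-lines.

\begin{proof}[Proof of Theorem~\ref{T2}]
Write $x\le x'$ for the coordinatewise order, which is preserved by sorting. We must show that $\Pi_\beta(x)<\Pi_\beta(x')$ whenever $x\le x'$ are distinct points of $\overline{\mathcal D}$. The remaining claims then follow from (\ref{ideal}).

First let $x,x'\in\mathcal D$. The increasing substitution $x_j=\operatorname{sgn}(\theta_j)\cosh\theta_j$ maps $\mathcal D$ to a convex domain and turns (\ref{sde}) into
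\[
d\theta_j=\sqrt2\,d\mathsf B_j+\mathsf b_j(\theta)\,dt,\qquad
\mathsf b_j=\coth\theta_j+\beta\sum_{l\ne j}\frac{|\sinh\theta_j|}{x_j-x_l}.
\]
For $l\ne j$,
\[
\frac{\partial\mathsf b_j}{\partial\theta_l}=\beta\,\frac{|\sinh\theta_j\sinh\theta_l|}{(x_j-x_l)^2}>0 .
\]
Drive the solutions from $x$ and $x'$ by the same Brownian motions. The difference $\delta=\theta'-\theta$ obeys an ordinary linear equation $\dot\delta=G(t)\delta$, where $G$ is the average of $\partial\mathsf b/\partial\theta$ over the segment from $\theta$ to $\theta'$. The matrix $G$ is continuous and has positive off-diagonal entries. Hence $\delta_j(t)>0$ for all $j$ and $t>0$. Since $p$ is monotone, (\ref{rep}) gives $\Pi_\beta(x)\le\Pi_\beta(x')$. By continuity this extends to $\overline{\mathcal D}$.

Suppose equality holds for distinct $x\le x'$ in $\mathcal D$. By (\ref{rep}), $\Pi_\beta(x(1))=\Pi_\beta(x'(1))$ almost surely. So $\Pi_\beta$ is constant on the box between these two points, which contains an open subset of $\mathcal D$. On the other hand, $\Pi_\beta(x(t))$ is a bounded martingale. Optional stopping identifies $\Pi_\beta$ on each small ball with the solution of a Dirichlet problem for the elliptic operator $\mathcal L$, which has analytic coefficients. Thus $\Pi_\beta$ is real analytic, and so constant on $\mathcal D$. This contradicts Lemma~\ref{L2}, because $p$ is scale invariant and, for $M,L\ge1$, not constant.

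Finally suppose equality holds for distinct $x\le x'$ in $\overline{\mathcal D}$. The matrix construction of Step 2 defines the positions $X,X'$ at time one also for these initial points, and it is continuous in the initial point. Approximating from $\mathcal D$, we find that the first identity in (\ref{rep}) persists, and that the two laws can be coupled with $X\le X'$. So $\Pi_\beta(X)=\Pi_\beta(X')$ almost surely. By (\ref{dP}), $\E\sum_j(X_j'-X_j)=e^{2c_n}\sum_j(x_j'-x_j)>0$, so $X\ne X'$ with positive probability.

Moreover $X,X'\in\mathcal D$ almost surely. Indeed, each is distributed as a function of $\mathcal T^\dagger\mathcal T$, which is a Brownian motion on a connected symmetric space and has a density at time one. Lying on $\partial\mathcal D$ is a real analytic condition on $\mathcal T^\dagger\mathcal T$. It is not always satisfied, since the transfer matrices generated by real diagonal $C$ move the $x_j$ independently. We have produced an equality pair inside $\mathcal D$, which was excluded above.
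\end{proof}

As a check, we recover from (\ref{rep}) the formula for $\beta=2$, which can also be deduced from the densities in \cite{WF,OF}. For $x\in\mathcal D$ and $|\lambda|\le1$, partial fractions in the characteristic function of $\sum\chi_j/(x_j-\lambda)$ give
\[
p(x-\lambda)=\sum_{j\le L}\prod_{l\ne j}\frac{x_l-\lambda}{x_l-x_j}.
\]
This is the polynomial in $\lambda$ which interpolates the indicator $1_{x<0}$ at the nodes $x_j$. Its mean $\bar p(x)$ over $[-1,1]$ is its zeroth coefficient in the basis of Legendre polynomials $P_m$. By Cramer's rule $\bar p$ is a ratio of two determinants. The denominator is $\det[P_m(x_j)]\propto\Delta$, and the numerator has $1_{x<0}$ in place of $P_0$. Both are eigenfunctions of $\sum_j\partial_j(x_j^2-1)\partial_j$ with the same eigenvalue, which gives $\mathcal L\bar p=0$. As $\bar p$ is bounded, Lemma~\ref{L2} and (\ref{escape}) show that $\bar p(x)=\lim\E\,p(x(t))$. Thus
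\begin{equation}\label{two}
\Pi_2(x)=\frac12\int_{-1}^1p(x-\lambda)\,d\lambda .
\end{equation}
For one absorber and $M$ equivalent channels this is
\[
\frac{(g+1)^{M+1}-(g-1)^{M+1}}{2(M+1)(g+g_0)^M},
\]
the probability found in \cite{FSK} for large GUE matrices. By Theorem~\ref{T1} it is exact even for an isotropic cavity with a single mode.

\medskip
{\bf Random Hamiltonians.}
The model of \cite{FSK} is not isotropic at finite $N$, so it needs a separate argument. Let $H$ be a real symmetric ($\beta=1$) or Hermitian ($\beta=2$) Wigner matrix. By this we mean that the variables $\sqrt NH_{ab}$, $a\le b$, are independent and centred, with one fixed nondegenerate law on the diagonal and one off it, both with subexponential tails. The off-diagonal law has variance one and, if $\beta=2$, independent identically distributed real and imaginary parts.

Let the columns of $W$ be the first $n$ coordinate vectors. For the GOE and GUE this is equivalent to any orthonormal choice. Denote the eigenvalues of $H+iW\Gamma W^\dagger$ by $E_a+iY_a$, and put
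\[
\rho(E)=\frac{\sqrt{(4-E^2)_+}}{2\pi},\qquad y_a=N\rho(E_a)Y_a,\qquad
x_j(E)=\epsilon_j\,\frac{\gamma_j+\gamma_j^{-1}}{2\pi\rho(E)} .
\]
Note that $|x_j(E)|>1$ for $0<|E|<2$.

\begin{theorem}\label{T3}
There are probability measures $\mathcal P_x$ on $\mathbb R\setminus\{0\}$, defined when all $|x_j|>1$ and depending only on $x$ and $\beta$, with the following properties.
\begin{enumerate}
\item[(a)] For every Wigner matrix as above and fixed $n$ and $\Gamma$, the measure $N^{-1}\E\sum_a\delta_{(E_a,y_a)}$ converges weakly to $\rho(E)\,dE\,\mathcal P_{x(E)}(dy)$ as $N\to\infty$.
\item[(b)] $\mathcal P_x(-\infty,0)=\Pi_\beta(x)$.
\item[(c)] For every real $y$, $\mathcal P_x(-\infty,y)$ is nondecreasing in each $x_j$, the signs being fixed.
\end{enumerate}
\end{theorem}

In particular, for $M,L\ge1$ the limiting mean fraction of zeros below the axis, in any bulk energy interval, is largest exactly when every absorber has $\gamma_j=1$. By (c), this choice remains optimal if a uniform absorption of the order of the level spacing is added. For $L=0$, part (c) says that resonance widths increase stochastically when any $g_j$ is lowered.

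We compare $H$ with an exactly isotropic model. Let $\mathsf O$ be an $N\times N$ circular ensemble matrix, split into blocks of sizes $n$ and $N-n$. For $\im w<0$ and $\zeta=e^{-2\pi iw/N}$ put
\[
U^{\rm c}_N(w)=\zeta\mathsf O_{11}+\zeta^2\mathsf O_{12}(1-\zeta\mathsf O_{22})^{-1}\mathsf O_{21},\qquad
\mathcal K^{\rm c}_N(w)=i\Big[\frac{1+\zeta\mathsf O}{1-\zeta\mathsf O}\Big]_{11}.
\]
The function $U_N^{\rm c}$ is isotropic, and it is stationary under real shifts of $w$. Schur's formula gives $U_N^{\rm c}=(\mathcal K_N^{\rm c}-i)(\mathcal K_N^{\rm c}+i)^{-1}$ and
\begin{equation}\label{circ}
\det(1-\zeta(R\oplus1)\mathsf O)=\det(1-\zeta\mathsf O_{22})\det(1-RU^{\rm c}_N(w)).
\end{equation}

Split $H$ into blocks in the same way. Draw $E$ uniformly from a compact interval $I\subset(-2,2)$, independently of $H$, and put
\[
\Sigma(z)=H_{12}(z-H_{22})^{-1}H_{21},\qquad
\mathcal K_N^{\rm W}(w)=\frac{\Sigma(E+w/(N\rho(E)))-E/2}{\pi\rho(E)} .
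\]
We use two standard facts about Wigner matrices \cite{EY,BEYY}. The eigenvalues, centred at $E$ and multiplied by $N\rho(E)$, converge in law to the sine process $\{\lambda_a\}$ of index $\beta$ and unit density. The largest modulus of a component of a normalized eigenvector tends to zero in probability. Both facts apply to $H_{22}$. Its normalization differs by a factor $1+O(1/N)$, which is immaterial because $E$ has a density. The rescaled eigenphases of $\mathsf O$ converge to the same sine process \cite{Forrester}.

The next lemma is in the spirit of Aizenman and Warzel \cite{AW}.

\begin{lemma}\label{L4}
The functions $\mathcal K_N^{\rm c}$ and $\mathcal K_N^{\rm W}$ converge in law, locally uniformly in $\im w<0$, to the same random function $\mathcal K$. In the second case the limit is independent of $E$. The function $\mathcal K$ is meromorphic in $\mathbb C$, is Hermitian on the real axis, and has poles exactly at the $\lambda_a$.
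\end{lemma}

\begin{proof}
Both functions have nonnegative imaginary part in the lower half-plane. Their spectral measures converge vaguely in law to $\mu=\pi^{-1}\sum_a\xi_a\xi_a^\dagger\delta_{\lambda_a}$. Here the $\xi_a$ are independent standard real ($\beta=1$) or complex ($\beta=2$) Gaussian $n$-vectors, independent of $\{\lambda_a\}$. For $\mathsf O$ this holds because its eigenvectors are Haar distributed and independent of its eigenvalues. For $H$ the role of $\xi_a$ is played by $\sqrt NH_{12}\psi_a$, where $\psi_a$ is an eigenvector of $H_{22}$, and Lindeberg's theorem applies conditionally on $H_{22}$ and $E$.

We claim that in both cases, for every $\varepsilon>0$,
\begin{equation}\label{infty}
\lim_{T\to\infty}\limsup_{N\to\infty}\Prob(\|\mathcal K_N(-iT)-i\|>\varepsilon)=0 .
\end{equation}
Fix a unit vector $e$ and $0<s\le1$. Put $D=\sigma\,(e^\dagger\mathcal K_N(-iT)e-i)$, with $\sigma=1$ in the circular case and $\sigma=\pi\rho(E)$ in the Wigner case. In the circular case $\E e^{isD}=1$, by stationarity and the mean value property at $\zeta=0$.

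In the Wigner case consider $\varphi_N(z)=\E\exp(is\,e^\dagger\Sigma(z-iT/N)e)$. These functions are analytic and bounded by one in the lower half-plane. By the semicircle law and the variance bound for quadratic forms, they converge pointwise to $e^{ism(z)}$, where $m(z)=\int\rho(t)(z-t)^{-1}dt$. Their boundary values therefore converge weak-$*$ in $L^\infty(\mathbb R)$. Since $|\partial_T\varphi_N|\le1/T$, this remains true on $I$ with $T/\rho(E)$ in place of $T$. As $m(E-i0)=E/2+i\pi\rho(E)$, we obtain $\E e^{isD}\to1$.

In both cases $\im e^\dagger\mathcal K_N(-iT)e$ is the integral of $T/(T^2+\lambda^2)$ against the spectral measure. For $e^\dagger\mu e$ this integral has mean one and variance $O(1/T)$. It is lower semicontinuous under vague convergence, and $|e^{isD}|$ is bounded. Hence $\limsup_T\limsup_N\E|e^{isD}|^2\le1$, and so $\E|e^{isD}-1|^2\to0$ in this double limit. Integration over $s$ shows that $D\to0$ in probability, which proves (\ref{infty}).

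By (\ref{infty}) and Montel's theorem both sequences are tight. Every subsequential limit has a spectral measure distributed as $\mu$, and its value at $-iT$ tends to $i$ in probability as $T\to\infty$. Couple two such limits so that their spectral measures agree. By the Herglotz representation they differ by an affine function of $w$, which must vanish. So the limit is unique in law. This law is the same for every interval $I$, which gives the independence of $E$. The last assertion follows from the form of $\mu$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T3}]
The function $U=(\mathcal K-i)(\mathcal K+i)^{-1}$ is stationary and isotropic, as the limit of $U_N^{\rm c}$. It is analytic and contractive for $\im w\le0$, and unitary for real $w$. On $y<0$ define $\mathcal P_x(dy)$ as the mean number of zeros of $\det(1-RU(w))$ with $\im w\in dy$, per unit length of the real axis. On $y>0$ define it as the mirror image of the same measure for $-x$, that is, for $R^{-1}$.

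\emph{Step 1: $\mathcal P_x(-\infty,0)\ge\Pi_\beta(x)$.} For $s\in\mathbb R^n$ and Haar distributed $k$ put
\[
F(s)=\E\log|\det(1-RV\diag(e^{s_j})V')| .
\]
Independent uniform phases can be attached to the $e^{s_j}$ without changing this average. By plurisubharmonicity, $F$ is therefore convex, nondecreasing in each variable, and nonnegative.

Write $\det(1-RV\diag(\zeta,1,\dots,1)V')=\alpha+\alpha'\zeta$. Jensen's formula gives
\[
F(t,0,\dots,0)=\E\max(\log|\alpha|,\,t+\log|\alpha'|).
\]
Theorem~\ref{T1}, for the one-mode cavity $\diag(\zeta(z),1,\dots,1)$, says that $|\alpha'|\ne|\alpha|$ almost surely and that $\Prob(|\alpha'|>|\alpha|)=\Pi_\beta(x)$. So every partial derivative of $F$ at $0$ exists and equals $\Pi_\beta(x)$. Being convex, $F$ is differentiable there.

Now consider the Jensen function $\phi(\eta)=\E\log|\det(1-RU(-i\eta))|$, $\eta\ge0$, as in \cite{JT}. By isotropy $\phi(\eta)=\E F(s(\eta))$, where the $s_j(\eta)\le0$ are the logarithms of the singular values of $U(-i\eta)$. Hence $0\le\phi\le F(0)=\phi(0)$, and $\phi$ is continuous at $0$ by dominated convergence. The Laplacian of $\log|\det(1-RU)|$ is $2\pi$ times the counting measure of the zeros. By stationarity, $\phi''$ on $\eta>0$ is thus $2\pi$ times the image of $\mathcal P_x$ under $y\mapsto-y$. A bounded convex function has $\phi'(\infty)=0$, so
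\[
2\pi\,\mathcal P_x(-\infty,0)=-\phi'(0+).
\]

Let $Q=iU^{-1}U'\ge0$ on the real axis. As $\eta\to0$, the numbers $-s_j(\eta)/\eta$ tend to the eigenvalues of $Q(0)$. Fatou's lemma, applied to $(F(0)-F(s(\eta)))/\eta\ge0$, gives
\[
-\phi'(0+)\ge\Pi_\beta(x)\,\E\trace Q(0).
\]
The eigenphases of $U$ move monotonically along the real axis, and $1$ is an eigenvalue exactly at the $\lambda_a$. Therefore $\int_0^T\trace Q\ge2\pi(\#\{\lambda_a\in[0,T]\}-n)$. By stationarity $\E\trace Q(0)\ge2\pi$, which completes the step. Applying it to $-x$ gives also $\mathcal P_x(0,\infty)\ge1-\Pi_\beta(x)$.

\emph{Step 2: proof of (b) and (c).} The left side of (\ref{circ}) has $N$ zeros $w$ in each period of length $N$. Let $\mathcal P_x^N$ be the mean distribution of their imaginary parts. Its zeros in the upper half-plane are the conjugates of those in the lower half-plane for $R^{-1}$. Lemma~\ref{L4}, Hurwitz's theorem and Fatou's lemma give
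\[
\liminf_N\int\varphi\,d\mathcal P_x^N\ge\int\varphi\,d\mathcal P_x
\]
for continuous $\varphi\ge0$ with compact support in $\mathbb R\setminus\{0\}$. So $\mathcal P_x$ has mass at most one. With Step 1 this shows that $\mathcal P_x$ is a probability measure, that (b) holds, and that $\mathcal P_x^N\to\mathcal P_x$ weakly.

For $y\ne0$, the number $\mathcal P_x^N(-\infty,y)$ is the mean fraction of eigenvalues of $e^{2\pi y/N}(R\oplus1)\mathsf O$ outside the unit circle. This is the function $\Pi_\beta$ for $N$ ports. By Theorem~\ref{T2} and continuity, it is nondecreasing in each $r_j$, also when the scaled $r_j$ passes through one. (If all ports are of one kind, $\Pi_\beta$ is constant.) Since $r_j$ increases with $x_j$, part (c) follows in the limit.

\emph{Step 3: proof of (a).} The non-real eigenvalues of $H+iW\Gamma W^\dagger$ are the non-real zeros of $\det(z-H_{11}-i\Gamma-\Sigma(z))$. Put $z=E+w/(N\rho(E))$ and $m=E/2+i\pi\rho(E)$. By Lemma~\ref{L4} this determinant converges in law, for $\im w<0$, to
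\[
\det\big(\bar m-i\Gamma-(m-i\Gamma)U(w)\big)\big/\det(1-U(w)).
\]
Here $|m-i\Gamma_{jj}|^2/|\bar m-i\Gamma_{jj}|^2=(x_j(E)-1)/(x_j(E)+1)$, and isotropy removes the phases. Given $E$, the limiting zeros below the axis thus have intensity $\mathcal P_{x(E)}$. Replacing $\Gamma$ by $-\Gamma$ gives the same above the axis.

Let $\varphi\ge0$ be continuous with compact support in $(\operatorname{int}I)\times(\mathbb R\setminus\{0\})$. Let $\kappa\ge0$ be continuous and compactly supported, with integral one. For large $N$,
\[
\frac1N\sum_a\varphi(E_a,y_a)=\int_IdE\sum_a\kappa(N(E_a-E))\,\varphi(E_a,y_a).
\]
By Hurwitz's theorem and Fatou's lemma, the lower limit of the expectation is at least $\iint\varphi(E,y)\rho(E)\,dE\,\mathcal P_{x(E)}(dy)$. The interval $I$ is arbitrary and all the measures in (a) have mass one. Weak convergence follows.
\end{proof}

For $\beta=1$ and one ideal channel, (\ref{one}) gives $\Pi_1=[2(g_0+1)]^{-1/2}$. This confirms the expression proposed for that case in \cite{FSK}. It has the form $1-[32(g_0+1)]^{-1/2}\int_1^\infty(\cdots)\,dt$, and its integrand is the derivative of
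\[
\Big(2(t-1)\log\frac{t+1}{t-1}-4\Big)\sqrt{(t+1)(t+g_0)} ,
\]
so that the integral equals $4\sqrt{2(g_0+1)}-4$.

\medskip
{\bf Counting the points of perfect absorption.}
A zero can cross the axis repeatedly as the loss varies, and $\nu$ records only the net result. Let now $L=1$ and $M\ge1$, with the channel couplings fixed. Denote by $\mathcal N$ the number of pairs $(E,\gamma_0)\in\mathbb R\times(0,\infty)$ with $h(U(E))=0$. These are the actual CPA points. Let $q_1(E),\dots,q_n(E)\ge0$ be the proper delay times, that is, the eigenvalues of $iU^{-1}U'$.

\begin{theorem}\label{T4}
There is a permutation invariant seminorm $\mathcal F$ on $\mathbb R^n$, depending only on $\beta$ and the channel couplings, such that every isotropic cavity with $N\ge1$ modes satisfies
\begin{equation}\label{crofton}
\E\,\mathcal N=\frac1{2\pi}\int\E\,\mathcal F(q(E))\,dE,\qquad
\mathcal F(\tfrac1n,\dots,\tfrac1n)\le\frac{\E\,\mathcal N}N\le\mathcal F(1,0,\dots,0).
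\end{equation}
The upper bound is attained for every $N$, and the lower one whenever $n$ divides $N$. For ideal channels, with $\mathrm B$ the beta function, the bounds are
\begin{equation}\label{bounds}
\frac2{M+1}\le\frac{\E\,\mathcal N}N\le
\frac{2\,\mathrm B\big(\frac12,\frac{\beta(M+1)}2\big)}{\mathrm B\big(\frac12,\frac\beta2\big)} .
\end{equation}
\end{theorem}

For large $M$ the upper bound in (\ref{bounds}) behaves as $\sqrt{8/(\pi M)}$ for $\beta=1$ and as $\sqrt{\pi/M}$ for $\beta=2$.

\begin{proof}
Split the matrices into blocks for the absorber and the channels. The matrix $A_{22}-B_{22}U_{22}$ is invertible on $\mathcal C$, so $h(U)=0$ is equivalent to
\[
f(U):=U_{11}+U_{12}(A_{22}-B_{22}U_{22})^{-1}B_{22}U_{21}=\frac{1-\gamma_0}{1+\gamma_0}.
\]
Unitarity gives $|f|<1$ unless $U_{21}=0$, which almost surely happens at only finitely many energies. By Theorem~\ref{T1} with $\gamma_0=1$, almost surely $f\ne0$ on the real axis. The choice $V=V'=\diag(e^{i\phi/2},1,\dots,1)$ multiplies $f$ by $e^{i\phi}$. Averaging over $\phi$ the number of energies at which $e^{i\phi}f\in(-1,1)$, we get
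\[
\E\,\mathcal N=\frac1\pi\int\E\,|\partial_E\arg f(U(E))|\,dE .
\]

At each $E$ some $k$ carries the pair $(U,U')$ to $(1,-i\diag(q_j))$. By isotropy, the identity in (\ref{crofton}) therefore holds with
\[
\mathcal F(q)=2\,\E\,\Big|\frac d{dt}\arg f\big(V\diag(e^{itq_j})V'\big)\Big|_{t=0},
\]
where $k$ is Haar distributed. This is a permutation invariant seminorm, finite by Lemma~\ref{L1}. For $q_j\ge0$, convexity gives
\[
\mathcal F(\tfrac1n,\dots,\tfrac1n)\sum_jq_j\le\mathcal F(q)\le\mathcal F(1,0,\dots,0)\sum_jq_j .
\]
Since $\int\sum_jq_j\,dE=2\pi N$, the bounds follow. The lower one is attained by $\zeta(z)^{N/n}VV'$ and the upper one by $V\diag(\zeta(z)^N,1,\dots,1)V'$.

For ideal channels $f=U_{11}$, and $\mathcal F(\frac1n,\dots,\frac1n)=2/n$ is immediate. Let $a^T$ be the first row of $V$ and $b$ the first column of $V'$, so that $f=a^Tb$ at $t=0$. Then $\mathcal F(q)=2\,\E|\sum_jq_j\Omega_{jj}|$, where $\Omega$ is the Hermitian part of $ba^T/f$. The nonzero eigenvalues of $\Omega$ are $\frac12(1\pm|f|^{-1})$. Given $f$, its law is invariant under orthogonal (unitary) conjugation. Hence $\Omega_{11}$ is distributed as $\frac12\varkappa(1+c/|f|)$, where $\varkappa,c,f$ are independent, $\varkappa\ge0$ has mean $2/n$, and $c$ has density proportional to $(1-c^2)^{\beta/2-1}$ on $(-1,1)$.

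Put $\Lambda(\alpha)=\alpha\,\mathrm B(\frac12,\alpha)$. Integration by parts gives $\int_0^1[1-(1-s^2)^\alpha]s^{-2}ds=\Lambda(\alpha)-1$. Also $\E[\,|c|;|c|>s]=(1-s^2)^{\beta/2}/\Lambda(\beta/2)$ and $\Prob(|f|<s)=1-(1-s^2)^{\beta M/2}$. Using the symmetry of $c$ we obtain
\[
\E\Big|1+\frac c{|f|}\Big|=\E\max\Big(1,\frac{|c|}{|f|}\Big)
=1+\int_0^1\Prob(|f|<s)\,\E[\,|c|;|c|>s]\,\frac{ds}{s^2}
=\frac{\Lambda(\beta n/2)}{\Lambda(\beta/2)} .
\]
Multiplication by $2/n$ gives the upper bound in (\ref{bounds}).
\end{proof}

\medskip
{\bf Conclusions.}
For cavities with isotropic ports, the mean fraction of zeros below the real axis is fixed by the couplings and the symmetry class. It equals the weak-coupling probability averaged over a long DMPK diffusion, in which channels and absorbers occupy opposite half-lines. This diffusion preserves order, and so perfect tuning is the unique optimum for any numbers of channels and absorbers, with or without time-reversal symmetry. The same function governs large Wigner matrices.

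Under isotropy, no design of the interior can raise this fraction. The interior does control the number of actual CPA points. For one absorber that number is largest when a single delay time dominates at each energy, as it does for well separated narrow resonances. With ideal channels the best and worst cases differ by a factor of order $\sqrt M$.

All these statements concern mean values. We have not shown that the probability of having at least one zero below the axis is monotone in the couplings. Nor have we treated absorbers and channels attached to distant parts of an extended medium, where isotropy fails. Both would be natural next steps.

\end{document}
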